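# The Price of Silence in the Source Model: How Much Is Lost When Not All Terminals Talk?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiterminal source model of Csiszár and Narayan, without helpers or side information at the eavesdropper, and ask how much secret key rate is lost when $t$ optimally chosen terminals stay silent. Let $C$ be the secret key capacity, and let $\kappa$ be the largest conditional mutual information between two terminals given any set of other terminals. We bound the remaining rate from below in terms of $C$ and $\kappa$. For every $t$ and every ratio $C/\kappa\ge1$, the bound is attained in the limit of many terminals. In particular, one silent terminal costs at most $\sqrt{2\kappa C}$, and the constant is optimal. If conditioning never increases mutual information, as in pairwise independent networks and hypergraphical sources, the loss is at most $t\kappa$. For such sources on at least four terminals, the fraction of capacity that can always be kept is exactly $1/2$ for $t=1$, $1/3$ for $t=2$, and $0$ for $t\ge3$.

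## I. Introduction

In the source model of Csiszár and Narayan [1], $m$ terminals observe correlated random variables and use a public channel to agree on a secret key (SK). The largest rate of such a key is the SK capacity $C$. Mukherjee, Kashyap and Sankarasubramaniam [2], [3] asked when every terminal must talk for this rate to be achieved. They proved that, for $m\ge3$, such "omnivocality" is necessary whenever the singleton partition is the unique minimizer in the formula for $C$. Their conjectured converse was disproved by Chan et al. [4] and by Zhang, Liang and Lai [5]. For a given source and a given set of silent terminals, the best key rate is known from Gohari and Anantharam [6]; see also [4], [7]. Lower bounds on the rate at which a set of terminals must talk appear in [8].

Write $C_t$ for the best key rate when $t$ terminals of our choice are silent but must still recover the key. The conclusion of [2] is that $C_1<C$. Here we ask: *how large can the gap $C-C_t$ be?* In the pairwise independent network (PIN) model on a complete graph, the main example of [2], the gap $C-C_1$ is half a bit. On the other hand, three terminals observing two independent uniform bits and their XOR have $C=1/2$ and $C_1=0$. We are not aware of earlier bounds on the worst-case gap. A bound has to find the right terminals to silence, since a wrong choice, such as a cut vertex of a PIN model, can destroy the entire key rate.

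Section II collects the facts that we need. In Section III, we bound $C_t$ from below for all sources, in terms of $C$ and the largest conditional mutual information $\kappa$ between two terminals. For $C\ge\kappa$, the bound is asymptotically attained by sources that satisfy the unique minimizer condition of [2]. Section IV treats sources in which conditioning never increases mutual information. There, omnivocality is worth at most $\kappa$ bits and at most a factor of two, and neither constant can be lowered.

## II. Preliminaries

Terminal $i\in[m]$ observes i.i.d. copies of a finite-valued random variable $X_i$. All terminals must recover the key, and the eavesdropper sees only the public communication. As in [2], $C([m]\|T)$ is the supremum of the SK rates achievable, under weak secrecy, when only the terminals in a non-empty set $T$ talk. We put
$$C=C([m]\|[m]),\qquad C_t=\max_{|T|=m-t}C([m]\|T)\quad(1\le t\le m-1).$$

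We abbreviate $I(X_A;X_B|X_D)$ to $I(A;B|D)$, and $S\setminus\{v\}$ to $S-v$. Our bounds involve
$$\kappa\triangleq\max\{I(i;j|D): i\ne j,\ D\subseteq[m]\setminus\{i,j\}\}.$$
By the chain rule, $I(v;A|D)\le\kappa|A|$ for disjoint $\{v\},A,D$. We assume $\kappa>0$, as otherwise $C=0$. One more conditioning terminal $z$ adds at most $\kappa$:
$$I(v;A|D\cup\{z\})-I(v;A|D)=I(v;z|D\cup A)-I(v;z|D)\le\kappa.\tag{1}$$

For a family $\mathcal P=\{A_1,\dots,A_k\}$ of disjoint non-empty sets with union $S$, let
$$d(\mathcal P)\triangleq\sum_{i=1}^kH(X_{A_i})-H(X_S)=\sum_{i=2}^kI(A_i;A_1\cup\dots\cup A_{i-1}).\tag{2}$$
If $\mathcal P$ is split into subfamilies $\mathcal P_1,\mathcal P_2$ with unions $S_1,S_2$, then
$$d(\mathcal P)=d(\mathcal P_1)+d(\mathcal P_2)+I(S_1;S_2).\tag{3}$$
If $\mathcal P'$ is obtained by adding a set $W$, disjoint from $S$, to a cell $U\in\mathcal P$, then
$$d(\mathcal P')=d(\mathcal P)+I(W;S\setminus U\,|\,U).\tag{4}$$

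Set $\Delta(\mathcal P)=d(\mathcal P)/(|\mathcal P|-1)$. Let $\mathbf I(S)$ be the minimum of $\Delta(\mathcal P)$ over partitions of $S$ with at least two cells, with $\mathbf I(S)=\infty$ if $|S|=1$. The partition of $[m]$ into singletons is denoted by $\mathcal S$.

By [1], [9], we have $C=\mathbf I([m])$. Moreover, for $|S|\ge2$, the minimum of $\sum_{i\in S}R_i$ subject to
$$\sum_{i\in B}R_i\ge H(X_B|X_{S\setminus B})\quad(\emptyset\ne B\subsetneq S)\tag{5}$$
equals $H(X_S)-\mathbf I(S)$.

**Theorem 1** ([6, Theorem 6]). *$C([m]\|T)=H(X_T)-\min\sum_{i\in T}R_i$, the minimum being subject to $\sum_{i\in A\cap T}R_i\ge H(X_{A\cap T}|X_{A^c})$ for all $A\subsetneq[m]$ that meet $T$.*

We use this in the following known form (see [4], [7]).

**Lemma 2.** *$C([m]\|T)=\min\{\mathbf I(T),\ \min_{u\notin T}I(u;T)\}$.*

*Proof.* Among the constraints with $A\cap T\ne T$, the strongest are (5) with $S=T$. Among the others, the strongest are $\sum_{i\in T}R_i\ge H(X_T|X_u)$ for $u\notin T$. Increasing a rate preserves (5). So the minimum sum is the largest of $H(X_T)-\mathbf I(T)$ and the numbers $H(X_T|X_u)$. ∎

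**Definition 1.** Let $\theta>0$. A non-empty set $S$ is *$\theta$-connected* if $\mathbf I(S)\ge\theta$. The maximal $\theta$-connected subsets of a set are its *components*. A set is *non-trivial* if it has at least two elements.

Up to the strictness of the threshold, non-trivial components are the clusters of [10]. Parts (a) and (b) of the next lemma belong to that theory [4], [10]; we include a proof.

**Lemma 3.**

*(a) Two intersecting $\theta$-connected sets have a $\theta$-connected union. Hence the components of a set partition it.*

*(b) Disjoint $\theta$-connected sets $A,B$ with $I(A;B)\ge\theta$ have a $\theta$-connected union. Any family $\mathcal P$ of two or more components of a set has $d(\mathcal P)<\theta(|\mathcal P|-1)$.*

*(c) A non-trivial $\theta$-connected set has at least $2\theta/\kappa$ elements.*

*Proof.* Let $g(A)=H(X_A)-\theta$. Then $S$ is $\theta$-connected iff $\sum_{A\in\mathcal P}g(A)\ge g(S)$ for all partitions $\mathcal P$ of $S$. If $B\subseteq S$ is $\theta$-connected, merging the cells $A_1,\dots,A_k$ that meet $B$ does not increase this sum. Indeed, by (2),
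$$d(\{A_1,\dots,A_k\})\ge d(\{A_1\cap B,\dots,A_k\cap B\})\ge\theta(k-1).$$
Two such mergers prove (a).

For (b), consider two or more disjoint $\theta$-connected sets forming a family $\mathcal P$ with $d(\mathcal P)\ge\theta(|\mathcal P|-1)$. Take a minimal subfamily $\mathcal Q$ of size at least two that satisfies this inequality, and let $S$ be its union. Both claims follow if $S$ is $\theta$-connected.

By merging, it suffices to check partitions of $S$ whose cells are unions of proper subfamilies of $\mathcal Q$. By minimality, each such cell $R$ has $g(R)\ge\sum_{A\in\mathcal Q,\,A\subseteq R}g(A)$. Thus $\sum_Rg(R)\ge\sum_{A\in\mathcal Q}g(A)\ge g(S)$.

For (c), applying (2) to the singletons of the set $A$ gives $\theta(|A|-1)\le\kappa\binom{|A|}2$. ∎

**Lemma 4.** *Let $|V|\ge2$ and $\mathbf I(V)\ge\theta+\epsilon$, and suppose that $V-v$ is not $\theta$-connected, where $v\in V$. Divide the components of $V-v$ into one component $U$, some number $j\ge0$ of singletons, and $p\ge0$ further components with union $O$. Then*
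$$I\bigl(v;O\,|\,(V\setminus O)-v\bigr)>\epsilon(p+j)-\kappa j.$$

*Proof.* The partition into components has $d<\theta(p+j)$ by Lemma 3(b). After $v$ is added to $U$, it has $d\ge(\theta+\epsilon)(p+j)$. Let $J$ be the union of the $j$ singletons. By (4), the increase equals $I(v;J|U)+I(v;O|U\cup J)$, and the first term is at most $\kappa j$. ∎

Our examples use the PIN model [11]. Each edge of a multigraph on $[m]$ carries an independent uniform bit, observed by its two ends. Here $d(\mathcal P)$ counts the edges that join different cells. The complete graph on $N$ vertices has $\mathbf I=N/2$ [2].

## III. Silence in General Sources

With $y^+=\max\{y,0\}$, define
$$\psi(x)\triangleq\sum_{i\ge0}(x-i)^+ .$$
This function vanishes for $x\le0$. For $x\ge0$, it interpolates linearly between the values $\psi(q)=q(q+1)/2$ at the integers, and $\psi(x)-\psi(x-1)=x$. The following is our main result.

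**Theorem 5.**

*(a) For any source, write $C=\kappa\psi(x)$ with $x\ge0$. Then*
$$C_t\ge\kappa\,\psi(x-t)\qquad(1\le t\le m-1).$$

*(b) For every real $x\ge1$ and every integer $t\ge1$, there is a sequence of sources, with $m\to\infty$, along which $C/\kappa\to\psi(x)$ and $C_t/\kappa\to\psi(x-t)$. In each of them, $\mathcal S$ is the unique minimizer for $\mathbf I([m])$.*

**Corollary 1.** *For every source and $1\le t\le m-1$, we have $C-C_t\le t\sqrt{2\kappa C}$. For each $t$, the constant $2$ is best possible. Moreover, $C_t>0$ whenever $C>\kappa\,t(t+1)/2$.*

Indeed, $\psi(x)-\psi(x-t)\le tx$ and $\psi(x)\ge x^2/2$, and in both inequalities the ratio of the two sides tends to $1$ as $x\to\infty$.

We begin with the examples. They consist of two complete graphs, linked by Reed–Solomon codes in the manner of ramp secret sharing [12]. Codes of different redundancies all contribute to $C$, but only one at a time contributes to $\kappa$.

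*Proof of Theorem 5(b), given (a).* Let $q=\lceil x\rceil$ and $\alpha=x-q+1\in(0,1]$. For a large integer $M$, put $M_r=M$ for $1\le r<q$, and $M_q=\lceil\alpha M\rceil$. Note that $M_1=M$. Set
$$\Gamma=\sum_{r=1}^q rM_r,\qquad N=2\Gamma,\qquad m=2N,$$
and let $A=\{1,\dots,N\}$ and $B=\{N+1,\dots,m\}$. The source has the following independent parts:

1. For each $r\le q$, a uniformly random codeword of an $[m,m-r]$ Reed–Solomon code over the field of size $2^{M_r}$. Terminal $i$ observes its $i$th symbol. These codes exist for large $M$, since $m=O(M)$.
2. The PIN model on the union of the complete graphs on $A$ and on $B$.
3. The PIN model on the cycle $1,2,\dots,m$.

Any $s$ symbols of the $r$th codeword have entropy $M_r\min\{s,m-r\}$. So that codeword contributes $M_r$ to $I(i;j|D)$ if $|D|=m-r-1$, and contributes nothing otherwise. Hence $M\le\kappa\le M+2$.

Consider parts 1 and 2 alone. The sets $A$ and $B$ are $\Gamma$-connected, and $I(A;B)=\sum_r rM_r=\Gamma$. By Lemma 3(b), $\mathbf I([m])=\Gamma$. Also,
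$$\Delta(\mathcal S)=\frac{N(N-1)+\Gamma}{2N-1}=\Gamma,$$
so $\mathcal S$ is a minimizer.

For part 3, a partition with $k\ge2$ cells has $\Delta\ge k/(k-1)$, with equality for $\mathcal S$. So $\mathcal S$ is the unique minimizer there. Since $\Delta$ is additive over independent parts, $\mathcal S$ is the unique minimizer for the whole source, and $C=\Gamma+m/(m-1)$. Thus $C/\kappa\to\psi(x)$.

Finally, let $|T|=m-t$, with $M$ so large that $t<N$. Then
$$\mathbf I(T)\le I(T\cap A;T\cap B)\le\sum_{r=1}^qM_r(r-t)^++2=M\psi(x-t)+O(1).$$
Lemma 2 and part (a) now give $C_t/\kappa\to\psi(x-t)$. ∎

For the rest of this section, we rescale the unit of information so that $\kappa=1$. Part (a) rests on the following deletion lemma.

**Lemma 6.** *Let $x>1$, $|V|\ge2$ and $\mathbf I(V)\ge\psi(x)$. Then $\mathbf I(V-v)\ge\psi(x-1)$ for some $v\in V$.*

*Proof.* Put $q=\lceil x\rceil\ge2$ and
$$\theta=\psi(x-1)=\sum_{i=1}^{q-1}(x-i)>0,$$
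so that $\mathbf I(V)\ge\theta+x$. Suppose that no set $V-v$ is $\theta$-connected, and let $\mathcal P_v$ be the partition of $V-v$ into components.

Call a triple $(A,Z,\mathcal O)$ *admissible* if:

- $A\subseteq V$ is non-trivial and $\theta$-connected;
- $Z\subseteq A$ and $|Z|\le q-2$;
- $\mathcal O$ is a partition of $V\setminus A$, and $\mathcal O\subseteq\mathcal P_v$ for every $v\in A\setminus Z$.

The triple $(V,\emptyset,\emptyset)$ is admissible. Choose an admissible triple with $|A|$ as small as possible, and write $O=V\setminus A$ and $p=|\mathcal O|$. For $v\in A\setminus Z$, the partition $\mathcal P_v$ consists of $\mathcal O$ and the components of $A-v$. Let $Y$ be the set of those $v\in A\setminus Z$ for which $A-v$ has at most one non-trivial component. We will show that $Y$ is small, and then construct an admissible triple with a smaller $A$.

*Step 1: $|Y|\le q-1$.* For $v\in Y$, the set $A-v$ consists of a largest component and $j_v$ further singleton components. Put $n_v=p+j_v=|\mathcal P_v|-1$. Lemma 4 gives
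$$I(v;O|A-v)>xn_v-j_v.\tag{6}$$
The right side is non-negative, so $O\ne\emptyset$. Thus $p\ge1$, and the right side is at least $(x-1)n_v+1$.

Suppose that $Y$ has distinct elements $v_0,\dots,v_{q-1}$, labelled so that $n=n_{v_0}$ is the smallest of the $n_{v_i}$. By Lemma 3(b), (3) and the chain rule,
$$\theta n>d(\mathcal P_{v_0})\ge I(A-v_0;O)\ge\sum_{i=1}^{q-1}I\bigl(v_i;O\,|\,A\setminus\{v_0,\dots,v_i\}\bigr).$$
By (6) and $i$ applications of (1), the $i$th term is at least
$$(x-1)n+1-i=n(x-i)+(n-1)(i-1)\ge n(x-i).$$
The sum is therefore at least $\theta n$, a contradiction.

*Step 2: $A\ne Y\cup Z$.* Suppose otherwise. Then $2\le|A|\le2q-3$, while Lemma 3(c) gives $|A|\ge2\theta>(q-1)(q-2)$. This forces $q=3$, $|A|=3$ and $|Y|=2$, with $\theta=2x-3\in(1,3/2]$.

Write $Y=\{v_0,v_1\}$ and $Z=\{z\}$. As $\theta>1$, no pair is $\theta$-connected. Hence $j_{v_0}=j_{v_1}=1$, and $n_{v_0}$ and $n_{v_1}$ have a common value $n=p+1\ge2$.

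Since $A$ is $\theta$-connected, (2) gives $2\theta\le I(v_1;z)+2$. By (6) and (1), $I(v_1;O|z)>xn-2$. So (3) yields
$$\theta n>d(\mathcal P_{v_0})\ge I(v_1;z)+I(v_1;O|z)>2\theta+xn-4.$$
As $x-\theta=(3-\theta)/2>0$ and $n\ge2$, we get $3-\theta<4-2\theta$. This contradicts $\theta>1$.

*Step 3: a smaller triple.* Let $\mathcal B$ be the family of non-trivial $\theta$-connected sets $B\subset A$ such that $A\setminus B$ also contains a non-trivial $\theta$-connected set. By Step 2, some set $A-v$ has two non-trivial components, so $\mathcal B\ne\emptyset$. Choose $B\in\mathcal B$ to maximize $|B\cap(Y\cup Z)|$ and, subject to this, to maximize $|B|$.

Let $A'$ be a non-trivial component of $A\setminus B$, and put $Z'=A'\cap(Y\cup Z)$. The set $A'$ belongs to $\mathcal B$ and is disjoint from $B$. Therefore $2|Z'|\le|Y\cup Z|\le2q-3$, which gives $|Z'|\le q-2$.

Let $v\in A'\setminus Z'$. Then $A-v$ has at least two non-trivial components. The one containing $B$ thus belongs to $\mathcal B$, and it equals $B$ by the choice of $B$. It follows that every component of $A\setminus B$ other than $A'$ is also a component of $A-v$.

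Let $\mathcal O'$ consist of the members of $\mathcal O$, the set $B$, and the components of $A\setminus B$ other than $A'$. We have shown that $(A',Z',\mathcal O')$ is admissible. Since $|A'|<|A|$, this is a contradiction. ∎

*Proof of Theorem 5(a).* We may assume $x>t$. Starting from $T=[m]$, we silence one terminal at a time. Suppose that $|T|\ge2$ and $C([m]\|T)\ge\psi(y)$ with $y>1$. By Lemmas 2 and 6, some $v\in T$ has $\mathbf I(T-v)\ge\psi(y-1)$. Also $I(v;T-v)\ge\mathbf I(T)\ge\psi(y)$. For $u\notin T$,
$$I(u;T-v)\ge I(u;T)-1\ge\psi(y)-1\ge\psi(y-1).$$
By Lemma 2, $C([m]\|T-v)\ge\psi(y-1)$. Apply this with $y=x,x-1,\dots,x-t+1$. ∎

## IV. Synergy-Free Sources

The codes in Section III make two terminals far more dependent once other observations are known. When this cannot happen, silence is much cheaper.

**Definition 2.** A source is *synergy-free* if $I(A;B|D)\le I(A;B|D')$ whenever $A,B,D$ are pairwise disjoint and $D'\subseteq D$.

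For such a source, $\kappa=\max_{i\ne j}I(X_i;X_j)$. In a *hypergraphical source* [9], each edge of a hypergraph carries an independent random variable, observed by the terminals in that edge. There, $I(A;B|D)$ is the total entropy of the edges that meet $A$ and $B$ but not $D$. Hence hypergraphical sources, and in particular PIN models, are synergy-free.

**Theorem 7.** *A synergy-free source satisfies $C_t\ge C-t\kappa$ for $1\le t\le m-1$.*

**Corollary 2.** *Over all PIN models on simple graphs, the supremum of $C-C_1$ is exactly one bit.*

*Proof.* The upper bound is Theorem 7 with $\kappa=1$. For the lower bound, let $b\ge1$ be an integer and $k=2b$. A *block* consists of a complete graph on $Q_1\cup Q_2$, where $Q_1,Q_2$ are disjoint sets of size $k$, and two further sets $W_1,W_2$ of size $b$. Every vertex of $W_i$ is joined to all of $Q_i$. Take two disjoint blocks and a new vertex $r$, and join $r$ to $W_1\cup W_2$ in both blocks.

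Repeated use of Lemma 3 shows that $C\ge k$. Exactly $k$ edges leave each block, so $C=k$.

Silencing $r$ gives rate $0$. Silencing a vertex of some $W_i$ leaves a cut with $k-1$ edges. If $v\in Q_i$ is silenced, partition the other terminals into the $b$ singletons of the adjacent $W_i$, the rest of that block, and everything else. This partition has
$$\Delta=\frac{b(k-1)+k}{b+1}=k-\frac b{b+1}.$$
Thus $C-C_1\ge b/(b+1)$, which tends to $1$. ∎

So the half bit lost on the complete graph can be nearly doubled, but not more, within simple graphs.

Theorem 7 again rests on a deletion lemma. The closest earlier result that we know is Mader's theorem [13] that a simple $k$-edge-connected graph of minimum degree greater than $k$ has a vertex whose deletion preserves $k$-edge-connectivity. Here, partitions with any number of cells must be controlled.

**Lemma 8.** *In a synergy-free source, let $\theta>0$, $|V|\ge2$ and $\mathbf I(V)\ge\theta+\kappa$. Then $\mathbf I(V-v)\ge\theta$ for some $v\in V$.*

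*Proof.* Suppose not. Every set $V-v$ then has at least two non-trivial components, since otherwise Lemma 4, with $\epsilon=\kappa$ and $p=0$, would give $0>0$.

A *list* is a sequence $(B_1,\dots,B_L)$ consisting of all but one of the non-trivial components of $V-u$, for some $u\in V$. Put $O_\ell=B_1\cup\dots\cup B_\ell$ and $O_0=\emptyset$. The *score* of the list is the sequence
$$I(B_1;O_0),\ |B_1|,\ I(B_2;O_1),\ |B_2|,\ \dots,\ I(B_L;O_{L-1}),\ |B_L|.$$
Choose a list with lexicographically greatest score, a proper prefix counting as smaller. Let $A$ be the non-trivial component that it omits.

Exchanging $A$ with $B_{\ell+1}$ cannot raise the score. Hence $I(A;O_\ell)\le I(B_{\ell+1};O_\ell)$ for $\ell<L$. By (2) and Lemma 3(b),
$$\sum_{\ell=1}^LI(A;O_\ell)\le d(\{B_1,\dots,B_L,A\})<\theta L.\tag{7}$$

Now fix $v\in A$, and let $p\in\{0,\dots,L\}$ be largest such that $B_1,\dots,B_p$ are components of $V-v$. We claim that $V-v$ has at most one other non-trivial component. Suppose it has two or more.

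- If $p=L$, some list for $V-v$ properly extends ours.
- If $p<L$, the component $B'$ of $V-v$ containing $B_{p+1}$ is strictly larger than $B_{p+1}$, and some list for $V-v$ begins with $B_1,\dots,B_p,B'$.

In both cases the score is greater, which proves the claim.

Since $A-v\ne\emptyset$, the set $V-v$ has components besides $B_1,\dots,B_p$. Apply Lemma 4 with $U$ a largest of these. It gives
$$I\bigl(v;O_p\,|\,(V\setminus O_p)-v\bigr)>\kappa p,$$
and in particular $p\ge1$. Let $A_{<v}=\{a\in A:a<v\}$. As the source is synergy-free, $I(v;O_\ell|A_{<v})\ge I(v;O_p|A_{<v})>\kappa p$ for all $\ell\ge p$. Therefore
$$\sum_{\ell=1}^LI(v;O_\ell|A_{<v})>\kappa\,p\,(L-p+1)\ge\kappa L.$$
Summing over $v\in A$, and using the chain rule and Lemma 3(c), we obtain $\sum_\ell I(A;O_\ell)>\kappa L|A|\ge2\theta L$. This contradicts (7). ∎

*Proof of Theorem 7.* We may assume $C>t\kappa$. Suppose that $|T|\ge2$ and $C([m]\|T)\ge\theta+\kappa$ with $\theta>0$. Lemma 8 gives $v\in T$ with $\mathbf I(T-v)\ge\theta$. Also $I(v;T-v)\ge\mathbf I(T)\ge\theta$, and $I(u;T-v)\ge I(u;T)-\kappa\ge\theta$ for $u\notin T$. Hence $C([m]\|T-v)\ge\theta$ by Lemma 2. Repeat this $t$ times, starting from $T=[m]$. ∎

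Theorem 7 says nothing when $\kappa\ge C$. Even then, a constant fraction of the capacity survives, provided that at most two terminals are silent.

**Theorem 9.**

*(a) A synergy-free source on $m\ge3$ terminals has $C_1\ge C/2$ and $C_2\ge C/3$.*

*(b) For every $m\ge4$ and $t\in\{1,2\}$, some PIN model on a multigraph with $m$ vertices has $C=t+1$ and $C_t=1$. For $3\le t\le m-1$, the PIN model on a path has $C=1$ and $C_t=0$.*

We find the terminals to silence using the maximum adjacency ordering of Nagamochi and Ibaraki [14], with mutual information in place of edge weights. Given an ordering $v_1,\dots,v_n$ of a set $V$, write $V_i=\{v_1,\dots,v_i\}$. Call the ordering *greedy* if $I(v_i;V_{i-1})\ge I(v_j;V_{i-1})$ for all $2\le i<j\le n$. A greedy ordering can be started at any element. For any source, it has the following property, proved in Appendix A. If $V_s$ is partitioned into $A$ and $B$ with $v_s\in B$, then
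$$I(u;A)\le I(A;B)\qquad\text{for all }u\in V\setminus V_s.\tag{8}$$

**Lemma 10.** *In a synergy-free source, a greedy ordering of $V$ satisfies $\mathbf I(V_{n-t})\ge\mathbf I(V)/(t+1)$ for $1\le t<n$.*

*Proof.* Let $\mathcal P$ be a partition of $V_{n-t}$ with at least two cells. Let $B$ be the cell containing $v_{n-t}$, and put $A=V_{n-t}\setminus B$ and $W=V\setminus V_{n-t}$. By Definition 2, (8) and (3),
$$I(W;A|B)\le\sum_{u\in W}I(u;A)\le t\,I(A;B)\le t\,d(\mathcal P).$$
Adding $W$ to $B$ and using (4), we get $(|\mathcal P|-1)\,\mathbf I(V)\le(t+1)\,d(\mathcal P)$. ∎

*Proof of Theorem 9.* (a) Take a greedy ordering of $[m]$. Since $I(v_m;V_{m-1})\ge C$, Lemmas 2 and 10 give $C_1\ge C/2$. For two silent terminals, put $u=v_m$, $v=v_{m-1}$ and $T=V_{m-2}$. There are two cases.

Case I: $I(u;T)\ge C/3$. Then $I(v;T)\ge C/3$ because the ordering is greedy, and $\mathbf I(T)\ge C/3$ by Lemma 10. So $u$ and $v$ may be silenced.

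Case II: $I(u;T)<C/3$. Let $V'=[m]-u$. Then
$$I(u;v)\ge I(u;v|T)=I(u;V')-I(u;T)>2C/3.$$
Consider a partition $\mathcal P$ of $V'$ with at least two cells, and let $B$ be the cell containing $v$. Adding $u$ to $B$ raises $d$ by $I(u;V'\setminus B|B)\le I(u;T)<C/3$. Hence $d(\mathcal P)>(|\mathcal P|-1)C-C/3$, and so $\mathbf I(V')\ge2C/3$.

Now take a greedy ordering of $V'$ that starts at $v$. Let $z\ne v$ be its last element, and put $T'=V'-z$. Lemma 10 gives $\mathbf I(T')\ge C/3$. Moreover, $I(z;T')\ge\mathbf I(V')\ge2C/3$ and $I(u;T')\ge I(u;v)>2C/3$. So $u$ and $z$ may be silenced.

(b) Give multiplicity $t+1$ to the edge $\{1,2\}$ and to each edge of the path $3,4,\dots,m$. Add the single edges $\{2,3\}$ and $\{1,m\}$, and if $t=2$, also the single edge $\{1,3\}$. By Lemma 3, $C=t+1$. In view of (a), it is enough to show that $C_t\le1$.

For $t=1$, deleting any vertex leaves a path that contains a single edge, so $C_1\le1$.

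For $t=2$, we apply Lemma 2 to each possible silent pair. Below, $b\ge3$.

- For $\{1,2\}$, terminal $2$ has one edge to the talking terminals.
- For $\{1,b\}$, at most one edge joins $2$ to the other talking terminals.
- For $\{2,b\}$, the talking terminals form a path that contains a single edge.
- For $\{m-1,m\}$, terminal $m$ has one edge to the talking terminals.
- For $\{b,m\}$ with $b<m-1$, no edge joins $\{b+1,\dots,m-1\}$ to the other talking terminals.
- For $\{b,b'\}$ with $b<b'<m$, one edge joins $\{b'+1,\dots,m\}$ to the other talking terminals.

Thus $C_2\le1$.

Finally, on a path, a positive rate requires that the talking terminals form an interval and that every silent terminal have a talking neighbour. This allows at most two silent terminals. ∎

We have not determined the best constant in Theorem 7 for $t\ge2$. The complete graph has $C-C_t=t/2$ for $t\le m-2$, so the worst-case loss for synergy-free sources lies between $t\kappa/2$ and $t\kappa$.

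## Appendix A

We prove (8). The induction is that of Stoer and Wagner [15] for graphs, whose method was extended to a broad class of set functions by Rizzi [16].

Write $A_i=A\cap V_i$ and $B_i=B\cap V_i$. Call $i\in\{2,\dots,s\}$ a *switch* if exactly one of $v_{i-1},v_i$ lies in $B$. We claim that every switch $i$ satisfies
$$I(v_i;V_{i-1})\le I(A_i;B_i).$$
Equality holds at the first switch. Let $j<i$ be consecutive switches. The claim is symmetric in $A$ and $B$, so suppose that $v_i\in B$ and $D=\{v_j,\dots,v_{i-1}\}\subseteq A$. Then $B_{j-1}=B_j=B_{i-1}$ and $A_i=A_{j-1}\cup D$. The chain rule, the greedy property and the claim for $j$ give
$$\begin{aligned}
I(v_i;V_{i-1})&=I(v_i;V_{j-1})+I(v_i;D|V_{j-1})\\
&\le I(v_j;V_{j-1})+I(v_i;A_i|B_j)\\
&\le I(A_i;B_j)+I(v_i;A_i|B_j)=I(A_i;B_i).
\end{aligned}$$

Now let $i$ be the last switch. Since $v_s\in B$, we have $A\subseteq V_{i-1}$. Hence, for $u\in V\setminus V_s$,
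$$I(u;A)\le I(u;V_{i-1})\le I(v_i;V_{i-1})\le I(A;B).$$
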